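# A short derivation of the $L_2$ risk of kernel estimators on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main result of Di Marzio, Panzera and Taylor (2011) is an exact Fourier expansion of the mean integrated squared error (MISE) of kernel estimators of a toroidal density and its mixed derivatives. We prove it in two short steps, correcting a sign. We assume only that the relevant derivatives of the density and of the kernel are square-integrable. The expectation is taken before any Fourier analysis, so no random series occurs. Both steps are classical, and the saving over known proofs is modest. A larger saving follows for non-negative kernels and densities with two further square-integrable derivatives. For these we obtain, without expanding the density in a Taylor series, a finite-sample bound and, under a ratio condition on the kernel coefficients, the asymptotic MISE. The von Mises kernel is treated explicitly.

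**Key words and phrases:** Circular data, exact MISE, mixed derivatives, Parseval's identity, toroidal kernels, von Mises density

## 1. Introduction

An observation made of $d$ angles is a point of the torus $\mathbb T^d:=[-\pi,\pi]^d$, with opposite faces identified. Conformation angles of proteins and pairs of wind directions are familiar examples. Di Marzio, Panzera and Taylor (2011), henceforth DPT, developed kernel estimation of a density and its mixed derivatives for such data. Their Theorem 1, which they introduce as their main result, expresses the MISE through the Fourier coefficients of the density and of the kernel.

Formulas of this type go back to Watson and Leadbetter (1963) on the line and to Watson (1969) for orthogonal series. Later accounts include Tsybakov (2009, Section 1.3), Hjort and Ushakov (2026) and, on the circle, Tsuruta (2026). The usual proof, which is that of DPT, applies Parseval's identity to the random error. It expands the estimator in empirical Fourier coefficients, exchanges an expectation with an infinite sum, computes two moments of each complex empirical coefficient, and splits the error at each frequency.

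Here we average over the sample first, and then apply Parseval's identity to three fixed functions. The variance of a real sample mean and the convolution rule replace the four steps above. We claim no more than this economy. The euclidean form of our first step is standard (Wand and Jones, 1995, Chapter 2; for derivatives, Chacón, Duong and Wand, 2011). For the exact formula we therefore shorten the proof of DPT, but fall short of a method essentially different from the known ones.

More is gained in the risk bound and the asymptotic MISE. DPT derive these separately from the exact formula, using a Taylor expansion in sines, Kronecker powers, matrix derivatives and Minkowski's integral inequality. Ameijeiras-Alonso (2024) treats $d=1$, assuming continuity of the highest derivative and additional moment conditions on the kernel. For non-negative kernels we read the bound off the exact formula with one elementary inequality. Under a ratio condition of DPT, dominated convergence then gives the asymptotic MISE, in any dimension and for unequal smoothing parameters.

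The inequality and the ratio condition belong to the classical theory of positive periodic kernels (Korovkin, 1960; Butzer and Nessel, 1971). The closest statistical arguments are the Fourier treatments of the bias by Hjort and Ushakov (2026) on the line, by Tenreiro (2022) for the wrapped Cauchy kernel, and by Klar, Milošević and Obradović (2024) for the Fejér kernel.

Section 2 sets out the kernels and the inequality. Section 3 contains the exact MISE, which does not depend on that inequality, and the finite-sample bound. Section 4 gives the asymptotic MISE, and Section 5 specializes it to the von Mises kernel. The results of DPT on limit distributions, density functionals and bias reduction are not considered. Proofs are collected in the Appendix.

## 2. Toroidal kernels

For real $g\in L_1(\mathbb T^d)$ and $\boldsymbol j\in\mathbb Z^d$, put $g_{\boldsymbol j}:=\int g(\boldsymbol\theta)e^{-i\boldsymbol j\cdot\boldsymbol\theta}d\boldsymbol\theta$ and $R(g):=\int g^2$. For a multi-index $\boldsymbol r$, let $g^{(\boldsymbol r)}$ be the weak periodic mixed derivative. Write $|\boldsymbol r|:=\sum_s r_s$ and $\boldsymbol j^{\boldsymbol r}:=\prod_s j_s^{r_s}$, with $0^0=1$. We use the standard rules

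$$
(g^{(\boldsymbol r)})_{\boldsymbol j}=i^{|\boldsymbol r|}\boldsymbol j^{\boldsymbol r}g_{\boldsymbol j},\qquad (g*h)_{\boldsymbol j}=g_{\boldsymbol j}h_{\boldsymbol j},\qquad R(g)=\frac1{(2\pi)^d}\sum_{\boldsymbol j\in\mathbb Z^d}|g_{\boldsymbol j}|^2. \tag{2.1}
$$

The last is Parseval's identity, for $g\in L_2(\mathbb T^d)$.

**Definition 1.** *Let $\{K_\kappa,\ \kappa>0\}$ be real, even, integrable functions on $\mathbb T$, each with integral one. The toroidal kernel with concentration parameters $\boldsymbol C=(\kappa_1,\dots,\kappa_d)$ is $K_{\boldsymbol C}(\boldsymbol\theta):=\prod_sK_{\kappa_s}(\theta_s)$. Its Fourier coefficients are*

$$
\gamma_{\boldsymbol j}(\boldsymbol C)=\prod_{s=1}^d\gamma_{j_s}(\kappa_s),\qquad \gamma_j(\kappa):=\int_{\mathbb T}\cos(j\theta)K_\kappa(\theta)\,d\theta .
$$

This class contains that of DPT, including their kernels with negative values.

The second sine moment of $K_\kappa$ is

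$$
\eta(\kappa):=\int_{\mathbb T}\sin^2(\theta)K_\kappa(\theta)\,d\theta=\frac{1-\gamma_2(\kappa)}2,
$$

which is positive if $K_\kappa\ge0$. For asymptotic statements we assume

$$
\lim_{\kappa\to\infty}\gamma_2(\kappa)=1,\qquad \lim_{\kappa\to\infty}\frac{1-\gamma_j(\kappa)}{1-\gamma_2(\kappa)}=\frac{j^2}4\quad(j\ge1). \tag{2.2}
$$

The first limit holds for every kernel of DPT, and the second is their condition (4.3).

**Lemma 1.** *If $K_\kappa\ge0$ for all $\kappa$, then for all $\boldsymbol j\in\mathbb Z^d$*

$$
0\le1-\gamma_{\boldsymbol j}(\boldsymbol C)\le\sum_{s=1}^dj_s^2\{1-\gamma_1(\kappa_s)\}. \tag{2.3}
$$

*Suppose also that (2.2) holds, and put $w_{\boldsymbol j}:=\frac12\sum_sj_s^2\eta(\kappa_s)$. As $\min_s\kappa_s\to\infty$, the ratio $\{1-\gamma_{\boldsymbol j}(\boldsymbol C)\}/w_{\boldsymbol j}$ tends to $1$ for each $\boldsymbol j\ne\boldsymbol0$. Once $\min_s\kappa_s$ is large enough, it lies in $[0,2]$ for all $\boldsymbol j\ne\boldsymbol0$.*

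*Proof.* See Appendix. □

## 3. The estimators

**Definition 2.** *Given a random sample $\boldsymbol\Theta_1,\dots,\boldsymbol\Theta_n$ from a density $f$ on $\mathbb T^d$, the kernel estimator of $f^{(\boldsymbol r)}$ is*

$$
\hat f^{(\boldsymbol r)}(\boldsymbol\theta;\boldsymbol C):=\frac1n\sum_{\ell=1}^nK_{\boldsymbol C}^{(\boldsymbol r)}(\boldsymbol\theta-\boldsymbol\Theta_\ell).
$$

We write $c_{\boldsymbol j}$ for the Fourier coefficients of $f$, and

$$
\mathsf{MISE}:=\int_{\mathbb T^d}\mathsf E\big[\{\hat f^{(\boldsymbol r)}(\boldsymbol\theta;\boldsymbol C)-f^{(\boldsymbol r)}(\boldsymbol\theta)\}^2\big]d\boldsymbol\theta .
$$

The main result is the following.

**Theorem 1.** *If $f^{(\boldsymbol r)}$ and $K_{\boldsymbol C}^{(\boldsymbol r)}$ belong to $L_2(\mathbb T^d)$, then for every $n\ge1$*

$$
\mathsf{MISE}=\frac1{n(2\pi)^d}\sum_{\boldsymbol j\in\mathbb Z^d}(1-|c_{\boldsymbol j}|^2)\gamma_{\boldsymbol j}^2(\boldsymbol C)\boldsymbol j^{2\boldsymbol r}
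+\frac1{(2\pi)^d}\sum_{\boldsymbol j\in\mathbb Z^d}\{1-\gamma_{\boldsymbol j}(\boldsymbol C)\}^2|c_{\boldsymbol j}|^2\boldsymbol j^{2\boldsymbol r}. \tag{3.1}
$$

*Proof.* See Appendix. □

DPT assume that $f$ and $K_{\boldsymbol C}$ lie in a periodic Sobolev class of order $|\boldsymbol r|$, which implies our hypothesis. For a constant kernel and $\boldsymbol r=\boldsymbol0$, formula (3.1) is Parseval's identity for $f$. Any proof must therefore use or reprove that identity.

**Remark 1.** The statement printed in DPT differs from (3.1) in two ways.

First, it carries the factor $i^{2|\boldsymbol r|}$, which would make the risk negative for odd $|\boldsymbol r|$. The correct factor is $|i^{|\boldsymbol r|}|^2=1$.

Second, it is written with real coefficients. For $S\subseteq\{1,\dots,d\}$ let

$$
a_{\boldsymbol j,S}:=\int_{\mathbb T^d}f(\boldsymbol\theta)\prod_{s\in S}\sin(j_s\theta_s)\prod_{s\notin S}\cos(j_s\theta_s)\,d\boldsymbol\theta .
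$$

Euler's formula gives $c_{\boldsymbol j}=\sum_S(-i)^{|S|}a_{\boldsymbol j,S}$. List the $2^{d-1}$ real terms as $\alpha_{\boldsymbol j,m}$ and the $2^{d-1}$ imaginary terms as $i\beta_{\boldsymbol j,m}$. Then $|c_{\boldsymbol j}|^2=(\sum_m\alpha_{\boldsymbol j,m})^2+(\sum_m\beta_{\boldsymbol j,m})^2$, which is the form in DPT.

The formula also holds if the $\alpha$'s and $\beta$'s are read as the $a_{\boldsymbol j,S}$ without these signs. Indeed, replacing $j_s$ by $-j_s$ preserves $\gamma_{\boldsymbol j}(\boldsymbol C)$ and $\boldsymbol j^{2\boldsymbol r}$, and negates $a_{\boldsymbol j,S}$ when $s\in S$. Hence the products $a_{\boldsymbol j,S}a_{\boldsymbol j,T}$ with $S\neq T$ cancel within each group of frequencies that differ only by signs.

Let $\boldsymbol e_s$ be the $s$th coordinate vector. The exact formula gives the following bound.

**Theorem 2.** *Assume the hypothesis of Theorem 1, that $K_\kappa\ge0$ for all $\kappa$, and that $f^{(\boldsymbol r+2\boldsymbol e_s)}\in L_2(\mathbb T^d)$ for $s=1,\dots,d$. Then for every $n\ge1$*

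$$
\mathsf{MISE}\le R\Big(\sum_{s=1}^d\{1-\gamma_1(\kappa_s)\}f^{(\boldsymbol r+2\boldsymbol e_s)}\Big)+\frac1nR\big(K_{\boldsymbol C}^{(\boldsymbol r)}\big). \tag{3.2}
$$

*If $\kappa_s=\kappa$ and $R(f^{(\boldsymbol r+2\boldsymbol e_s)})\le L^2$ for all $s$, the first term is at most $[\{1-\gamma_1(\kappa)\}Ld]^2$.*

*Proof.* See Appendix. □

**Remark 2.** For these kernels, Theorem 2 of DPT has $\eta(\kappa)/2$ in place of $1-\gamma_1(\kappa)$. The two are asymptotically equivalent under (2.2), but the smaller one does not give a valid bound. To see this, note that

$$
1-\gamma_1(\kappa)-\frac{\eta(\kappa)}2=\frac12\int_{\mathbb T}(1-\cos\theta)^2K_\kappa(\theta)\,d\theta>0 .
$$

Take $d=1$, $r=0$ and $f(\theta)=(2+\cos\theta+\cos2\theta)/(4\pi)$. Then $L^2:=R(f'')=17/(16\pi)$ also bounds $R(f)$ and $R(f')$. The second term of (3.1) is

$$
\frac{(1-\gamma_1)^2+(2\eta)^2}{16\pi}>\frac{(\eta/2)^2+(2\eta)^2}{16\pi}=\Big(\frac{\eta L}2\Big)^2 .
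$$

So the bound with $\eta(\kappa)/2$ fails for fixed $\kappa$ and large $n$.

## 4. Asymptotic properties

Define

$$
\mathsf{AMISE}:=\frac14R\Big(\sum_{s=1}^d\eta(\kappa_s)f^{(\boldsymbol r+2\boldsymbol e_s)}\Big)+\frac1nR\big(K_{\boldsymbol C}^{(\boldsymbol r)}\big). \tag{4.1}
$$

This is the right-hand side of formula (4.2) of DPT for kernels of sin-order two.

**Theorem 3.** *Suppose that the hypotheses of Theorem 2 hold for every $\boldsymbol C$, and that (2.2) holds. Then*

$$
\sup_{n\ge1}\left|\frac{\mathsf{MISE}}{\mathsf{AMISE}}-1\right|\to0\qquad\text{as }\min_s\kappa_s\to\infty .
$$

*Proof.* See Appendix. □

No relation between the $\kappa_s$ is required, and the derivatives of $f$ need not be continuous.

**Remark 3.** For sin-order $q\ge4$, the corresponding bias term in DPT is not in general the leading term of the integrated squared bias. Such a kernel has $\eta(\kappa)=0$, and hence $\gamma_2(\kappa)=1$. It therefore estimates $f(\theta)=(1+\cos2\theta)/(2\pi)$ without bias, although $R(f^{(q)})$ and the $q$th sine moment are both nonzero.

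## 5. Von Mises kernel theory

Let $V_\kappa(\theta)$ be the circular density proportional to $\exp(\kappa\cos\theta)$, and let $\Delta$ be the Laplacian. Put $\mathsf{OF}(2u):=1\cdot3\cdots(2u-1)$, with $\mathsf{OF}(0)=1$, and

$$
p:=2|\boldsymbol r|+d,\qquad B:=\frac{\prod_{s=1}^d\mathsf{OF}(2r_s)}{2^{|\boldsymbol r|+d}\pi^{d/2}} .
$$

**Theorem 4.** *Suppose that $f^{(\boldsymbol r)}$ and all $f^{(\boldsymbol r+2\boldsymbol e_s)}$ belong to $L_2(\mathbb T^d)$, and use the kernel $\prod_sV_\kappa(\theta_s)$. As $\kappa\to\infty$, uniformly in $n$,*

$$
\mathsf{MISE}=\{1+o(1)\}\left\{\frac{R(\Delta f^{(\boldsymbol r)})}{4\kappa^2}+\frac{B\kappa^{p/2}}n\right\}. \tag{5.1}
$$

*If $R(\Delta f^{(\boldsymbol r)})>0$, the last factor is minimized by*

$$
\kappa=\left\{\frac{nR(\Delta f^{(\boldsymbol r)})}{pB}\right\}^{2/(p+4)}. \tag{5.2}
$$

*Proof.* See Appendix. □

Formula (5.2) is the smoothing parameter in Theorem 7 of DPT.

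## Appendix

**Proof of Lemma 1** Write

$$
1-\gamma_{\boldsymbol j}(\boldsymbol C)=\sum_{s=1}^d\{1-\gamma_{j_s}(\kappa_s)\}\prod_{t<s}\gamma_{j_t}(\kappa_t). \tag{A.1}
$$

All the $\gamma$'s lie in $[-1,1]$. Moreover, $|\sin jx|\le|j||\sin x|$ gives $1-\cos j\theta\le j^2(1-\cos\theta)$. Integrating this against $K_\kappa$ and using (A.1) proves (2.3).

Under (2.2), $1-\gamma_j(\kappa)=\{1+o(1)\}j^2\eta(\kappa)/2\to0$ for each $j$. For fixed $\boldsymbol j$, the $s$th summand of (A.1) is therefore $\{1+o(1)\}j_s^2\eta(\kappa_s)/2$. Since $\eta>0$, the sum is $\{1+o(1)\}w_{\boldsymbol j}$. Finally, $1-\gamma_1(\kappa)\le\eta(\kappa)$ for large $\kappa$, so (2.3) bounds the ratio by $2$. □

**Proof of Theorem 1** Put $A:=K_{\boldsymbol C}^{(\boldsymbol r)}$ and $m:=A*f$. Since $f$ is a density, $m^2\le A^2*f$ and $\int A^2*f=R(A)<\infty$.

At almost every point, the estimator is an average of $n$ independent real variables with mean $m$ and variance $A^2*f-m^2$. Integrating squared bias plus variance gives

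$$
\mathsf{MISE}=\frac{R(A)-R(m)}n+R\big(f^{(\boldsymbol r)}-m\big). \tag{A.2}
$$

By (2.1), the $\boldsymbol j$th Fourier coefficients of $A$, $m$ and $f^{(\boldsymbol r)}-m$ are $i^{|\boldsymbol r|}\boldsymbol j^{\boldsymbol r}$ times, respectively,

$$
\gamma_{\boldsymbol j}(\boldsymbol C),\qquad\gamma_{\boldsymbol j}(\boldsymbol C)c_{\boldsymbol j},\qquad\{1-\gamma_{\boldsymbol j}(\boldsymbol C)\}c_{\boldsymbol j}.
$$

Parseval's identity turns (A.2) into (3.1). □

**Proof of Theorem 2** Insert (2.3) in the second sum of (3.1), and drop $|c_{\boldsymbol j}|^2$ from the first. By (2.1), the resulting sums are the two terms of (3.2). The last assertion is the triangle inequality in $L_2$. □

**Proof of Theorem 3** We compare the two terms of (A.2) with those of (4.1).

*Variance.* Since $|\gamma_{\boldsymbol j}(\boldsymbol C)|\le1$, we have $R(m)\le R(f^{(\boldsymbol r)})$. Since $\gamma_{\boldsymbol j}(\boldsymbol C)\to1$ for every $\boldsymbol j$, Fatou's lemma gives

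$$
R(A)=(2\pi)^{-d}\sum_{\boldsymbol j}\boldsymbol j^{2\boldsymbol r}\gamma_{\boldsymbol j}^2(\boldsymbol C)\to\infty .
$$

Thus $R(A)-R(m)=\{1+o(1)\}R(A)$.

*Bias.* Put $b_{\boldsymbol j}:=(2\pi)^{-d}\boldsymbol j^{2\boldsymbol r}|c_{\boldsymbol j}|^2$. The exact and asymptotic bias terms are $\sum_{\boldsymbol j}\{1-\gamma_{\boldsymbol j}(\boldsymbol C)\}^2b_{\boldsymbol j}$ and $\sum_{\boldsymbol j}w_{\boldsymbol j}^2b_{\boldsymbol j}$. By Lemma 1, their difference is at most $\sum_{\boldsymbol j}\epsilon_{\boldsymbol j}w_{\boldsymbol j}^2b_{\boldsymbol j}$ in absolute value, where each $\epsilon_{\boldsymbol j}\to0$ and, eventually, $0\le\epsilon_{\boldsymbol j}\le3$ for all $\boldsymbol j$.

Each sum $\sum_{\boldsymbol j}j_s^4b_{\boldsymbol j}=R(f^{(\boldsymbol r+2\boldsymbol e_s)})$ is finite. Dominated convergence therefore gives $\delta=\delta(\boldsymbol C)\to0$ such that

$$
\sum_{\boldsymbol j}\epsilon_{\boldsymbol j}j_s^4b_{\boldsymbol j}\le\delta\sum_{\boldsymbol j}j_s^4b_{\boldsymbol j},\qquad s=1,\dots,d.
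$$

If the sum on the right is zero, so is the one on the left. Since

$$
\frac14\sum_s\eta^2(\kappa_s)j_s^4\le w_{\boldsymbol j}^2\le\frac d4\sum_s\eta^2(\kappa_s)j_s^4,
$$

the difference is at most $d\delta\sum_{\boldsymbol j}w_{\boldsymbol j}^2b_{\boldsymbol j}$.

Both terms of (4.1) are non-negative, and neither relative error depends on $n$. The result follows. □

**Proof of Theorem 4** Let $g_\kappa(x):=\exp[\kappa\{\cos(x/\sqrt\kappa)-1\}]$ for $|x|\le\pi\sqrt\kappa$. Set $g_\kappa$ and its derivatives to zero elsewhere. Then $V_\kappa(\theta)=\sqrt\kappa\,g_\kappa(\sqrt\kappa\,\theta)/\int g_\kappa$.

On this interval the exponent is at most $-2x^2/\pi^2$. For $\kappa\ge1$, its first derivative is bounded in absolute value by $|x|$, and its higher derivatives by $1$. The exponent and each of its derivatives converge pointwise to those of $-x^2/2$. By the chain rule, for each $u\ge0$ there is a constant $M_u$ such that

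$$
g_\kappa^{(u)}(x)\to\frac{d^u}{dx^u}e^{-x^2/2},\qquad|g_\kappa^{(u)}(x)|\le M_u(1+|x|)^ue^{-2x^2/\pi^2}.
$$

Let $\phi$ be the standard normal density. Dominated convergence, together with $0\le\kappa\{1-\cos(jx/\sqrt\kappa)\}\le j^2x^2/2$, gives

$$
\kappa\{1-\gamma_j(\kappa)\}\to\frac{j^2}2\int_{\mathbb R}x^2\phi(x)\,dx=\frac{j^2}2 .
$$

Hence (2.2) holds and $\kappa\eta(\kappa)\to1$. Dominated convergence and Plancherel's identity also give

$$
\frac{R(V_\kappa^{(u)})}{\kappa^{u+1/2}}\to\int_{\mathbb R}\{\phi^{(u)}\}^2=\frac1{2\pi}\int_{\mathbb R}t^{2u}e^{-t^2}dt=\frac{\mathsf{OF}(2u)}{2^{u+1}\sqrt\pi}.
$$

Multiplying over the coordinates, $R(K_{\boldsymbol C}^{(\boldsymbol r)})=\{1+o(1)\}B\kappa^{p/2}$. Theorem 3 now yields (5.1). The derivative of its last factor changes from negative to positive exactly at (5.2). □
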